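\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont,physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\B}{\mathsf{B}}

\begin{document}

\title{The switching cost of quantum tomography for non-iid sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time-averaged state of a non-i.i.d.\ source can be learned at nearly the i.i.d.\ sample cost if the measurement setting is redrawn at random in every round. We determine how often the setting really has to change. We consider single-copy basis measurements in dimension $d$ and the usual rank-$r$ guarantee, a trace-norm error of at most a small $\epsilon$ plus twice the weight outside the $r$ largest eigenvalues. If the source sees the previous setting, every protocol must change basis $\Omega(dr^2/\epsilon^2)$ times, however many samples it takes. For i.i.d.\ sources, $d$ changes suffice. If the source reacts with a delay of $D\le d$ rounds, the optimal number is $dr^2/(D\epsilon^2)$ up to a factor $\log d$. If it never reacts, full-rank tomography takes $\Theta(d^2/\epsilon^2)$ changes at prescribed times, and other timings save at most a factor $\mathcal O(\log^4N)$ in $N$ rounds. When the average is promised to have rank at most $r$, the cost against adaptive sources in long runs is $\Theta(r/\epsilon)$ for $20\le r\le\sqrt{d/8}$, but $\Omega(r^3/\epsilon^2)$ for $r\ge2\sqrt d$. Finally, tomography of adaptive channels in diamond norm needs $\Omega(d^6/\epsilon^2)$ changes if each setting has at most $d^4/5$ outcomes.
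\end{abstract}

\maketitle

\section{Introduction}

A source that drifts, or responds to the experiment, emits a sequence of different states $\rho_1,\dots,\rho_N$. Zambrano~\cite{zambrano} showed that projected least-squares (PLS) tomography~\cite{guta} recovers their average $\bar\rho_N$ from $\tilde{\mathcal O}(dr^2/\epsilon^2)$ samples, as it does for independent and identically distributed (i.i.d.) copies. For channels, $\tilde{\mathcal O}(d^6/\epsilon^2)$ samples suffice. Related guarantees hold for classical shadows and certification~\cite{shadows,navarro}. These sample counts leave little room for improvement, since matching lower bounds hold for i.i.d.\ states under adaptive single-copy measurements~\cite{chen,keskin,nayak} and for i.i.d.\ channels under non-adaptive ones~\cite{oufkir}.

When it is implemented with basis measurements, however, the protocol of Ref.~\cite{zambrano} needs a new random basis for every shot. Turning a wave plate or loading a circuit is often much slower than repeating a shot, so experiments collect data in long blocks. For i.i.d.\ sources this is harmless. Any accuracy can be reached with $d+1$ bases~\cite{wootters,kech}, and fewer can suffice at low rank~\cite{kech,brandao}. Random bases can also be reused about $d$ times each at essentially no cost in samples~\cite{cho}. For drifting sources, block schedules are known to fail in examples~\cite{vanenk,zambrano}, and settings are interleaved to expose drift~\cite{proctor}. We know of no lower bound on the amount of switching, beyond what informational completeness requires.

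A qubit shows what can go wrong. Suppose that the source holds a hidden Bloch vector $(x,y,z)$, and emits it after erasing the component along the Pauli axis measured in the previous round. If the three axes are used equally often, the average Bloch vector is $\frac23(x,y,z)$. Yet every shot that repeats the previous setting is a fair coin. Only the first shot of each block carries any information.

Our main result is that this obstruction holds at full strength for all dimensions, ranks, and basis-measurement protocols. At small $\epsilon$, the guarantee of Ref.~\cite{zambrano} requires $\Omega(dr^2/\epsilon^2)$ changes of basis, and as many random bits, even with unlimited samples. Its protocol is therefore optimal in the number of changes, up to a logarithm. In this resource, dropping the i.i.d.\ assumption has a price that grows without bound as $\epsilon\to0$. We also quantify the savings that are possible when the source reacts slowly, does not react at all, or has an average of exactly low rank.

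Several ingredients come from earlier work. We perturb the support of a state and bound the Fisher information per shot as in Nayak and Zhou~\cite{nayak}, and we use a log-Sobolev inequality as in Refs.~\cite{aras,keskin}. Noise on many time scales was used by Dekel \emph{et al.}~\cite{dekel} for bandits with switching costs, and dimension counting for generic bases by Kech and Wolf~\cite{kech}. The main new ingredients are sources that hide a perturbation from an arbitrary repeated measurement, while their states remain positive and their average remains displaced.

Section~\ref{sec:state} gives the model and the results for states, Section~\ref{sec:channel} treats channels, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\section{Switching cost of state tomography}\label{sec:state}

\subsection{Physical model}

In round $t=1,\dots,N$, the source prepares a state $\rho_t$ on $\mathbb C^d$, $d\ge2$. The protocol measures it in a \emph{setting} $\B_t$, which is an orthonormal basis unless stated otherwise. The setting may depend arbitrarily on a private random seed and on earlier outcomes. The number $N$ is fixed but arbitrary, and the protocol finally outputs a matrix $\hat\rho$. A \emph{block} is a maximal run of consecutive rounds with the same setting.

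A source has \emph{latency} $D$ if $\rho_t$ is determined by its own randomness and by the settings and outcomes of rounds up to $t-D$. It may know the protocol, but not the seed. We call sources of latency $1$ \emph{adaptive}. They belong to the model of Ref.~\cite{zambrano}. Sources of latency $\infty$ fix their trajectory in advance, and we call them \emph{oblivious}.

Let $\bar\rho_N=\frac1N\sum_t\rho_t$, and let $\Sigma_r(\rho)$ be the sum of the $d-r$ smallest eigenvalues of $\rho$. A protocol is \emph{$(r,\epsilon)$-accurate} on a class of sources if, for each of them,
\begin{equation}
\|\hat\rho-\bar\rho_N\|_1\le\epsilon+2\Sigma_r(\bar\rho_N)
\label{eq:goal}
\end{equation}
with probability at least $2/3$. Theorem~1 of Ref.~\cite{zambrano} implies this guarantee, and for $r=d$ it is plain trace-norm accuracy. The \emph{switching cost} $K$ is the expected number of blocks, maximized over the class. Throughout, $c>0$ is a sufficiently small absolute constant, and $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors.

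\subsection{Sources that anticipate the setting}

A \emph{forecaster} is any rule that names an allowed setting $\tilde\B_t$ as a function of the settings and outcomes before round $t$. Round $t$ is a \emph{surprise} if $\B_t\ne\tilde\B_t$.

\begin{theorem}\label{thm:main}
Let $1\le r\le d$, and assume one of the following.
\begin{enumerate}
\item[(i)] The settings are orthonormal bases, and $\epsilon\le c$.
\item[(ii)] The settings are POVMs with at most $dr/4$ outcomes, and $\epsilon\le cr/d$.
\end{enumerate}
There are states $\rho_\B(g)$, indexed by a setting $\B$ and a parameter $g$, with the following property. Fix a forecaster, and let a protocol be $(r,\epsilon)$-accurate on the sources $\rho_t=\rho_{\tilde\B_t}(g)$. Then, for some $g$, the expected number of surprises is at least $c\,dr^2/\epsilon^2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In case (i), every emitted state has weight $1-\mathcal O(\epsilon^2)$ in one known subspace of dimension at most $r$, so the source is close to stationary. Some limit on the number of outcomes is needed in case (ii), since one informationally complete POVM with $d^2$ outcomes requires no switching.

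\begin{corollary}\label{cor:main}
Under (i) or (ii), a protocol that is $(r,\epsilon)$-accurate on all sources of latency $D$ satisfies
\begin{equation}
\min\{N,DK\}\ge c\,dr^2/\epsilon^2 .
\label{eq:cor}
\end{equation}
If $D=1$ and the seed has $b$ bits, then also $b\ge c\,dr^2/\epsilon^2$.
\end{corollary}

\begin{proof}
Take $\tilde\B_t=\B_{t-D}$, with a fixed default for $t\le D$. Surprises then occur only in the first $D$ rounds of a block. For the last claim we use the halving argument~\cite{littlestone}. Forecast the setting chosen by the largest number of seeds that are consistent with the past. Each surprise removes at least half of these seeds, so there are at most $b$ surprises.
\end{proof}

In particular, cycling through the bases in a fixed order does not help against adaptive sources, even if the basis changes at every shot.

\subsection{Estimation with repeated settings}

Latency permits some reuse. Fix a block length $\ell$, let $N=K\ell$, and proceed as follows.
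\begin{enumerate}
\item \emph{Data collection.} For each of the $K$ blocks, draw a Haar-random basis and use it $\ell$ times. Let $P_t$ be the projector observed in round $t$.
\item \emph{Linear estimation.} Form $\hat L_N=\frac{d+1}{N}\sum_tP_t-\id$.
\item \emph{Projection.} Output the state nearest to $\hat L_N$ in Frobenius norm.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let the source have latency $D$, and let $\ell\le\min\{D,d\}$ and $\epsilon\le1$. Then Eq.~\eqref{eq:goal} holds with probability at least $1-\delta$ if
\begin{equation}
N\ge\frac{1024\,(d+1)r^2}{\epsilon^2}\log\frac{2d}{\delta}.
\end{equation}
For $r=d$ and $\delta=1/3$, it suffices that $N\ge36d^2(d+1)/\epsilon^2$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For i.i.d.\ sources, a comparable saving was obtained in Ref.~\cite{cho}. Together with Corollary~\ref{cor:main}, the theorem shows that for $D\le d$ and $\epsilon\le c$ the least switching cost is
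\begin{equation}
K=\tilde\Theta\!\left(\frac{dr^2}{D\epsilon^2}\right).
\end{equation}
The two bounds differ by a factor $\mathcal O(\log d)$, and only by a constant when $r=d$.

\subsection{Sources that only drift}

For oblivious sources, Eq.~\eqref{eq:cor} does not constrain $K$, while Theorem~\ref{thm:upper} gives $K=\mathcal O(d^2/\epsilon^2)$ at full rank. Longer blocks cannot reduce this much further.

\begin{theorem}\label{thm:drift}
Let $\epsilon\le c$, and let a protocol with basis measurements be $(d,\epsilon)$-accurate on all oblivious sources. Then
\begin{equation}
K\ge\frac{c\,d^2}{\epsilon^2\log^4(2N)}.
\end{equation}
If the basis can change only at $K-1$ rounds fixed in advance, then $K\ge c\,d^2/\epsilon^2$.
\end{theorem}

The difficulty is that a protocol may run through many bases in a short burst at an unpredictable time. The source in Appendix~\ref{app:drift} counters this with low-rank fluctuations on many time scales.

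\subsection{Averages of exactly low rank}

Equation~\eqref{eq:goal} covers averages that are only approximately of rank $r$, and Theorem~\ref{thm:main} uses this freedom when $r$ is small. An exact promise confines the whole trajectory to an $r$-dimensional subspace. This leads to a threshold at $r\asymp\sqrt d$.

\begin{theorem}\label{thm:rank}
Consider basis measurements, $\epsilon\le c$, and $(r,\epsilon)$-accuracy on the adaptive sources for which $\bar\rho_N$ always has rank at most $r$. Let $N$ be sufficiently large in terms of $d$, $r$, and $\epsilon$.
\begin{enumerate}
\item[(a)] If $8r^2\le d$, a deterministic schedule with $\lceil64r/\epsilon\rceil$ blocks suffices.
\item[(b)] If $r\ge20$, every protocol has $K\ge cr/\epsilon$.
\item[(c)] If $r^2\ge4d$, every protocol has $K\ge cr^3/\epsilon^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. Below the threshold, no randomness is needed at all. Raising the rank by a constant factor across it multiplies the cost by $\Omega(d/\epsilon)$.

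\section{Switching cost of process tomography}\label{sec:channel}

Now the device applies a channel $\mathcal E_t$ on $\mathbb C^d$ in round $t$, and the target is $\bar{\mathcal E}_N=\frac1N\sum_t\mathcal E_t$. A setting consists of an input state, possibly entangled with an ancilla, and a POVM on the output and the ancilla. No quantum memory is kept between rounds.

\begin{theorem}\label{thm:channel}
Let $\epsilon\le c$, and let every setting have at most $d^4/5$ outcomes. Suppose that a protocol achieves $\|\hat{\mathcal E}-\bar{\mathcal E}_N\|_\diamond\le\epsilon$ with probability at least $2/3$ for all devices of latency $D$. Then $\min\{N,DK\}\ge c\,d^6/\epsilon^2$.
\end{theorem}

The proof is in Appendix~\ref{app:channel}. With random inputs and random output bases, the protocol of Ref.~\cite{zambrano} has $d$ outcomes per setting and $\tilde{\mathcal O}(d^6/\epsilon^2)$ rounds. Its switching cost at $D=1$ is thus optimal up to a logarithm.

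\section{Conclusions}\label{sec:end}

Non-i.i.d.\ tomography costs about as many samples as i.i.d.\ tomography, but many more changes of setting. For full-rank tomography with basis measurements and prescribed switching times, our bounds give a simple rule: order $\min\{D,d\}$ shots per block are useful, and further repetitions do not reduce the number of blocks by more than a constant factor.

Several gaps remain. Under an exact rank promise with $2\sqrt d\le r\ll d$, the cost against adaptive sources lies between $\Omega(r^3/\epsilon^2)$ and $\tilde{\mathcal O}(dr^2/\epsilon^2)$. Theorem~\ref{thm:rank}(a) gives no explicit bound on $N$. Theorem~\ref{thm:drift} treats only full rank, and we have not determined its true dependence on $N$. For Pauli bases our lower bounds apply, but they need not be tight. We have not optimized any constants.

\appendix

\section{Statistical tools}

We regard $\mathbb C^{d\times r}$, $r\le d$, as a real Euclidean space with $\langle A,B\rangle=\operatorname{Re}\tr(A^\dagger B)$. A standard Gaussian vector $G$ of any real subspace satisfies
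\begin{equation}
\E\|G\|\le4\sqrt d .
\label{eq:gauss}
\end{equation}
For the full space, apply Gordon's bound $\sqrt d+\sqrt r$~\cite{vershynin} to the real and imaginary parts. Subspaces follow by Jensen's inequality.

We also use the Chernoff bound $P(\chi_k^2\le\eta k)\le(e\eta)^{k/2}$ and the following \emph{averaging principle}, a consequence of Markov's inequality. If each of several nonnegative variables is at least $\eta$ except with probability $\delta$, then a fixed convex combination of them is at least $\eta/2$ except with probability $2\delta$.

\begin{lemma}\label{lem:couple}
Let $G$ be a standard Gaussian vector. Let $Y$ take finitely many values, with positive Lipschitz likelihoods $p_y(g)$. Then there is a standard Gaussian $G'$, independent of $Y$, such that
\begin{equation}
\E\|G-G'\|_F^2\le\mathcal I:=\E\|\nabla\log p_Y(G)\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
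Let $\gamma$ be the Gaussian law and $\nu_y$ the law of $G$ given $Y=y$, so that $d\nu_y/d\gamma\propto p_y$. Talagrand's transport inequality~\cite{talagrand} and the Gaussian log-Sobolev inequality~\cite{gross} state, respectively, that
\begin{equation}
W_2^2(\nu_y,\gamma)\le2\,\mathrm{KL}(\nu_y\|\gamma)\le\int\|\nabla\log p_y\|_F^2\,d\nu_y .
\end{equation}
Given $Y=y$, draw $G'$ from an optimal coupling of $\nu_y$ and $\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\Sigma_r$ decreases with $r$, we may replace any $r>d/2$ by $\lfloor d/2\rfloor\ge r/3$. So assume $r\le d/2$ and put $\mu=r(d-r)\ge rd/2$. In case (ii), every setting then has at most $\mu$ outcomes. Fix
\begin{equation}
\eta=\frac{10^{-4}}{e},\qquad c_1=\frac{\eta}{1600},\qquad s=\frac{16\epsilon}{c_1\sqrt{rd}} .
\end{equation}

\subsection{The source}

Fix an isometry $J\in\mathbb C^{d\times r}$, and let $X=J/\sqrt r$ and $Q=\id-JJ^\dagger$. The parameter $g$ ranges over $Q\mathbb C^{d\times r}$, which has real dimension $2\mu$. Let $G$ be standard Gaussian on this space.

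To each setting $\B$ we assign a compact convex set $C_\B=-C_\B\subset\mathbb C^{d\times r}$. Its nearest-point map $F_\B$ is odd and $1$-Lipschitz, and $\langle g,F_\B(g)\rangle\ge\|F_\B(g)\|_F^2$. With $\theta=sF_\B(g)$, define
\begin{equation}
\rho_\B(g)=\frac{XX^\dagger+\theta X^\dagger+X\theta^\dagger+R}{1+\beta},
\label{eq:source}
\end{equation}
where $R\succeq0$ has constant trace $\beta$. We choose $C_\B$ and $R$ as follows.

\emph{Case (i).} For $\B=\{u_i\}$, write $z_i=u_i^\dagger z$ for the rows of a matrix $z$ in this basis. Let
\begin{align}
C_\B&=\{z:\langle z_i,J_i\rangle=0,\ \|z_i\|^2\le r\ \text{for all }i\},\\
R&=\theta\theta^\dagger+\sum_i\left(2rs^2-\|\theta_i\|^2\right)u_iu_i^\dagger .
\label{eq:R}
\end{align}
Then $\beta=2drs^2=\mathcal O(\epsilon^2)$. The numerator of Eq.~\eqref{eq:source} is at least $(X+\theta)(X+\theta)^\dagger+rs^2\id$. Its diagonal entries in the basis $\B$ are $\|X_i\|^2+2rs^2$.

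\emph{Case (ii).} For $\B=\{E_i\}$, let $V_\B$ be the space of $z\in Q\mathbb C^{d\times r}$ with $\langle E_iJ,z\rangle=0$ for all $i$. It has dimension at least $\mu$. Let
\begin{equation}
C_\B=\{z\in V_\B:\|z\|\le400\sqrt d\},\quad R=3\cdot400^2ds^2\id .
\end{equation}
Then $\beta=\mathcal O(\epsilon^2d/r)$. The numerator equals
\begin{equation*}
\tfrac12XX^\dagger+\tfrac12(X+2\theta)(X+2\theta)^\dagger+(R-2\theta\theta^\dagger)\succ\tfrac12XX^\dagger ,
\end{equation*}
and $\tr[E_i(\theta X^\dagger+X\theta^\dagger)]=0$ for all $i$.

In both cases $\rho_\B(g)$ is a full-rank state whose outcome distribution in the setting $\B$ does not depend on $g$. The assumptions on $\epsilon$ ensure that $\beta\le\epsilon\le1$.

\subsection{Information in one round}

Let $p_k(g)$ be the outcome probabilities of $\rho_\B(g)$ in any allowed setting, omitting zero POVM elements. We claim that, for almost every $g$,
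\begin{equation}
\sum_k\frac{\|\nabla p_k\|_F^2}{p_k}\le8ds^2 .
\label{eq:fisher}
\end{equation}
Regard $f=(1+\beta)p_k$ as a function of $\theta$.

In case (i), let $v$ be the measured basis vector and $w_i=|u_i^\dagger v|^2$. Then
\begin{equation}
f=\|v^\dagger(X+\theta)\|^2+\sum_iw_i\left(2rs^2-\|\theta_i\|^2\right).
\end{equation}
The gradient of the first term has squared norm $4\|v^\dagger(X+\theta)\|^2$. That of the second has squared norm $4\sum_iw_i^2\|\theta_i\|^2\le4rs^2$, while the second term itself is at least $rs^2$. Hence $\|\nabla_\theta f\|_F^2\le8f$.

In case (ii), for a POVM element $E$,
\begin{equation}
\|\nabla_\theta f\|_F^2=4\tr(E^2XX^\dagger)\le8\tr(E)\,f .
\end{equation}
Since $g\mapsto\theta$ is $s$-Lipschitz, summing over outcomes proves Eq.~\eqref{eq:fisher} in both cases.

\subsection{Displacement of the average}

Fix any list of $N$ settings, and let $\bar F$ be the average of their maps $F_\B$. We claim that
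\begin{equation}
P\left(\|Q\bar F(G)\|_1<a\right)\le0.05,\qquad a:=c_1r\sqrt d .
\label{eq:large}
\end{equation}

In case (i), the row $G_i$ has $2r$ independent real coordinates of variance $q_i=\|Qu_i\|^2\le1$, and $\sum_iq_i=d-r$. The map $F_\B$ removes at most one real direction from each row and then truncates its length. Therefore
\begin{equation}
\frac{\|F_\B(G)\|_F^2}{\mu}\ge\sum_i\frac{q_i}{d-r}\,\min\left\{\frac{\zeta_i}{r},1\right\},
\end{equation}
where each $\zeta_i$ is chi-squared with at least $2r-1\ge r$ degrees of freedom. Each minimum is at least $\eta$ except with probability $\sqrt{e\eta}=0.01$.

In case (ii), Eq.~\eqref{eq:gauss} shows that the projection of $G$ onto $V_\B$ lies in $C_\B$, and so equals $F_\B(G)$, except with probability $0.01$. Hence $\|F_\B(G)\|_F^2/\mu\ge\eta$ except with probability $0.02$.

In either case, one application of the averaging principle gives $\langle G,\bar F(G)\rangle\ge\eta\mu/2$ except with probability $0.04$. Also $\|G\|\le400\sqrt d$ except with probability $0.01$. Since $G=QG$, we have $\langle G,\bar F(G)\rangle\le\|G\|\,\|Q\bar F(G)\|_1$, and Eq.~\eqref{eq:large} follows.

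\subsection{Counting surprises}

Run the protocol on the source with parameter $G$, and condition on the seed. The outcome string $Y$ now determines the settings, the forecasts, the output, and the number $S$ of surprises. Given $G$, the gradients of the log-likelihoods of successive rounds are martingale differences, and they vanish except at surprises. By Eq.~\eqref{eq:fisher},
\begin{equation}
\mathcal I\le8ds^2\,\E S .
\label{eq:total}
\end{equation}

Let $\bar F=\frac1N\sum_tF_{\tilde\B_t}$, a map determined by $Y$, and let $\bar R$ be the average of the matrices $R$. Since $QX=0$,
\begin{align}
(1+\beta)\,Q\bar\rho_NJ&=\frac{s}{\sqrt r}\,Q\bar F(G)+Q\bar RJ,\\
\Sigma_r(\bar\rho_N)&\le\tr(Q\bar\rho_N)\le\beta .
\end{align}
Put $\hat F=(1+\beta)\frac{\sqrt r}{s}Q\hat\rho J$. Because $\|Q\bar RJ\|_1\le\beta\le\epsilon$, the event~\eqref{eq:goal} implies
\begin{equation}
\|\hat F-Q\bar F(G)\|_1\le7\epsilon\sqrt r/s<a/2 .
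\label{eq:close}
\end{equation}

Take $G'$ from Lemma~\ref{lem:couple}. Given $Y$, the matrix $\hat F$ and the odd map $\bar F$ are fixed, and $G'$ has the same law as $-G'$. If both of $\pm Q\bar F(G')$ are at trace-norm distance less than $a$ from $\hat F$, then $\|Q\bar F(G')\|_1<a$. Equation~\eqref{eq:large} thus gives
\begin{equation}
P\left(\|\hat F-Q\bar F(G')\|_1<a\right)\le\tfrac12(1+0.05).
\label{eq:sym}
\end{equation}
Moreover, $\|\bar F(G)-\bar F(G')\|_1\le\sqrt r\|G-G'\|_F$, which exceeds $a/2$ with probability at most $4r\mathcal I/a^2$. Combining this with Eqs.~\eqref{eq:total}, \eqref{eq:close}, and~\eqref{eq:sym}, the probability of the event~\eqref{eq:goal} is at most
\begin{equation}
0.525+\frac{8192}{c_1^4}\,\frac{\epsilon^2}{dr^2}\,\E S .
\end{equation}
After averaging over the seed, this must be at least $2/3$. Hence $\E S\ge c\,dr^2/\epsilon^2$ on average over $G$, and therefore for some $g$. \qed

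\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition on the randomness of the source and on all data before block $j$. Since $\ell\le D$, the states in this block are then fixed. Let $\omega$ be their average, $\{u_i\}$ the basis of the block, and $n_i$ the outcome counts. Put $b=(d+1)/\ell\ge1$ and $W_j=b\sum_in_iu_iu_i^\dagger$. Then $\hat L_N=\frac1K\sum_jW_j-\id$, and the $2$-design identity gives $\E W_j=\omega+\id$.

Given the basis, $n_i$ is a sum of independent Bernoulli variables, so its $k$th factorial moment is at most $(\ell u_i^\dagger\omega u_i)^k$. For a Haar-random unit vector $u$ and a fixed unit vector $v$, convexity and H\"older's inequality give
\begin{equation}
d\,\E\left[(u^\dagger\omega u)^k|v^\dagger u|^2\right]\le d\,\E|v^\dagger u|^{2k+2}\le\frac{(k+1)!}{(d+1)^k}.
\end{equation}
Expand $n_i^p$ in falling factorials, with Stirling numbers $S(p,k)$ as coefficients. This yields
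\begin{align}
\E W_j^p&\preceq\sum_{k=1}^pS(p,k)\,b^{p-k}(k+1)!\,\id\nonumber\\
&\preceq(p+1)!\,(2b)^{p-1}\id ,
\label{eq:mom}
\end{align}
since the number $\sum_kS(p,k)k!$ of ordered set partitions is at most $2^{p-1}p!$. For $|\lambda|\le1/(4b)$, we sum the exponential series and use operator monotonicity of the logarithm to obtain
\begin{equation}
\log\E e^{\lambda W_j}\preceq\lambda\E W_j+16b\lambda^2\id .
\end{equation}

For bounded adapted Hermitian $d\times d$ matrices $H_j$, one has $\E\tr\exp\sum_j[H_j-\log\E(e^{H_j}|\mathcal F_{j-1})]\le d$~\cite{tropp}. Take $H_j=\lambda W_j$ with $\lambda=\pm\tau/(32b)$ and $\tau\le8$. Markov's inequality gives
\begin{equation}
P\left(\|\hat L_N-\bar\rho_N\|\ge\tau\right)\le2d\exp\left(-\frac{N\tau^2}{64(d+1)}\right).
\end{equation}
If $\|\hat L_N-\bar\rho_N\|\le\tau$, the projected estimate has trace-norm error at most $4r\tau+2\Sigma_r(\bar\rho_N)$, by Ref.~\cite{guta} as stated in Lemma~1 of Ref.~\cite{zambrano}. The choice $\tau=\epsilon/(4r)$ proves the first claim.

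Equation~\eqref{eq:mom} with $p=2$ gives $\E\|\hat L_N-\bar\rho_N\|_F^2\le12d(d+1)/N$. Projection does not increase this distance. The second claim follows from $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$ and Markov's inequality. \qed

\section{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

Corollary~\ref{cor:main} gives $N\ge c\,d^3/\epsilon^2$. Until the last subsection, we assume that $d$ exceeds a large absolute constant $d_0$.

\subsection{The source}

For general protocols, put $L=\lceil\log_2N\rceil+1$ and $m=2L$. For prescribed switching times, put $L=1$ and $m=4$. Let
\begin{equation}
A=5120,\quad s=\frac{A\epsilon}{d^{3/2}},\quad T=\frac{d^2}{3072A^2mL^2\epsilon^2}.
\end{equation}
It suffices to prove $K\ge T/(2L)$. We may assume $T\ge1$, and we have $T\le N$. Let $h$ be the largest power of two not exceeding $N/T$, so that $\lceil N/h\rceil\le3T$.

We define a family $\mathcal T$ of time intervals. For general protocols, it is the forest of dyadic intervals of lengths $1,2,\dots,h$, truncated at $N$. Nodes on different levels count as distinct, and there are at most $4N$ nodes. For prescribed times, it consists of the $K$ prescribed intervals, cut further at the multiples of $h$. In both cases, each round lies in at most $L$ intervals and $\sum_I|I|^2\le2hN$.

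For each $I\in\mathcal T$, independently, let $\xi_I=ZZ^\dagger/\tr(ZZ^\dagger)$ with $Z$ a complex Gaussian $d\times m$ matrix. The diagonal of $\xi_I$ in any fixed basis has the Dirichlet density, proportional to $\prod_ix_i^{m-1}$. Also $\E\xi_I=\id/d$ and $\E\tr\xi_I^2=(d+m)/(dm+1)$, so that $\E\|\xi_I-\id/d\|_F^2\le1/m$.

Independently, draw a traceless Hermitian matrix $g$ from a truncated Gaussian prior, in the spirit of Ref.~\cite{nayak}:
\begin{equation}
\pi_0(g)\propto e^{-\|g\|_F^2/2}\chi(g)^2,\quad\chi(g)=\Big(1-\frac{\|g\|}{8\sqrt d}\Big)_+ .
\end{equation}
This space has dimension $n=d^2-1$. Under the Gaussian law $\gamma$, Eq.~\eqref{eq:gauss} gives $\E_\gamma\chi^2\ge1/4$. Since $\|\nabla\chi\|_F\le1/(8\sqrt d)$,
\begin{equation}
\E\|\nabla\log\pi_0\|_F^2\le4\,\E_\gamma\|\chi g-2\nabla\chi\|_F^2\le9n .
\label{eq:prior}
\end{equation}
The source emits
\begin{equation}
\rho_t=\frac{\id}{d}+sg+\frac1{2L}\sum_{I\ni t}\Big(\xi_I-\frac{\id}{d}\Big),
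\end{equation}
which is a state when $\epsilon\le1/(16A)$.

The fluctuations barely affect the average:
\begin{equation}
\E\Big\|\bar\rho_N-\frac{\id}{d}-sg\Big\|_1^2\le\frac{dh}{2mL^2N}\le\frac{1536A^2\epsilon^2}{d}\le\frac{\epsilon^2}{10}.
\end{equation}
Thus $\|\hat\rho-\id/d-sg\|_1\le2\epsilon$ with probability at least $1/2$. Let $\hat g$ minimize $\|\hat\rho-\id/d-s\hat g\|_1$ over the support of $\pi_0$. On this event $\|g-\hat g\|_1\le4\epsilon/s$, and always $\|g-\hat g\|\le16\sqrt d$. Hence
\begin{equation}
P\left(\|g-\hat g\|_F\le\Delta\right)\ge\tfrac12,\qquad\Delta^2=64d^2/A .
\label{eq:ball}
\end{equation}

\subsection{The posterior}

For general protocols, let $\mathcal P$ consist of the maximal nodes of $\mathcal T$ on which the basis is constant. For prescribed times, let $\mathcal P=\mathcal T$. In both cases $\mathcal P$ partitions the rounds, and
\begin{equation}
\E|\mathcal P|\le3T+2LK .
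\label{eq:count}
\end{equation}
Indeed, a maximal node is either a root or one of at most two children of a node within which the basis changes, and each change lies within at most $L$ nodes. For prescribed times, $|\mathcal P|\le3T+K$.

Let $\operatorname{diag}_I$ denote the diagonal in the basis used in the first round of $I$, and put
\begin{equation}
x_I=\operatorname{diag}_I\xi_I,\qquad w_I=x_I+2Ls\operatorname{diag}_Ig .
\end{equation}
Fix the seed and an outcome string. This fixes all bases and the partition $\mathcal P$. The likelihood of the string depends only on $(w_I)_{I\in\mathcal P}$ and $(\xi_I)_{I\notin\mathcal P}$, and the change of variables from $(g,x)$ to $(g,w)$ has unit Jacobian. Conditioned on the seed, the string, and these variables, $g$ therefore has density $\pi\propto\pi_0e^{-V}$, where
\begin{equation}
e^{-V(g)}=\prod_{I\in\mathcal P}\prod_{i=1}^d\big[(w_I-2Ls\operatorname{diag}_Ig)_i\big]_+^{m-1}.
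\end{equation}
The estimate $\hat g$ is fixed under this conditioning.

If $\pi\phi$ is a Lipschitz vector field, integration by parts gives $\E\operatorname{div}\phi=-\E\langle\nabla\log\pi,\phi\rangle$. We apply this twice, averaging over the conditioning each time.

First, let $\phi(g)$ be the projection of $g-\hat g$ onto the Frobenius ball of radius $\Delta$. Its divergence is $n$ inside the ball and nonnegative outside. Equation~\eqref{eq:ball} and the Cauchy--Schwarz inequality give
\begin{equation}
\E\|\nabla\log\pi\|_F^2\ge n^2/(4\Delta^2)\ge10n .
\end{equation}
Second, let $\phi=\nabla V$, which is allowed because $m\ge4$. Expanding the square of $\nabla\log\pi_0=\nabla\log\pi+\nabla V$ gives
\begin{equation}
\E\|\nabla\log\pi\|_F^2\le\E\|\nabla\log\pi_0\|_F^2+2\E\nabla^2V,
\end{equation}
where $\nabla^2$ is the Laplacian. With Eq.~\eqref{eq:prior}, we get $\E\nabla^2V\ge n/2\ge d^2/4$. On the other hand, differentiating $V$ gives $\nabla^2V\le4mL^2A^2\epsilon^2\,\Xi$, where
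\begin{equation}
\Xi=\frac1d\sum_{I\in\mathcal P}\sum_{i=1}^d(d\,x_{I,i})^{-2}.
\end{equation}
Consequently, $\E\Xi\ge192T$.

\subsection{Counting blocks}

For each $I\in\mathcal T$, the basis at the start of $I$ is independent of $\xi_I$. So $x_{I,i}$ has the law $\mathrm{Beta}(m,(d-1)m)$, and for integers $k\le m/2$,
\begin{equation}
\E(d\,x_{I,i})^{-k}=d^{-k}\prod_{j=1}^k\frac{dm-j}{m-j}\le2^k .
\end{equation}
For prescribed times, $k=2$ gives $\E\Xi\le4|\mathcal P|$.

In general $\mathcal P$ depends on the data, so we split the sum. Terms with $d\,x_{I,i}\ge1/4$ contribute at most $16|\mathcal P|$ to $\Xi$. For the others, $k=L$ gives
\begin{equation}
\E\big[(d\,x_{I,i})^{-2};\,d\,x_{I,i}<\tfrac14\big]\le4^{2-L}2^L\le8/N .
\end{equation}
Summed over all of $\mathcal T$, these terms contribute at most $32$.

In both cases $\E\Xi\le48\,\E|\mathcal P|$. Thus $\E|\mathcal P|\ge4T$, and Eq.~\eqref{eq:count} gives $K\ge T/(2L)$.

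\subsection{Bounded dimension}

For $d\le d_0$ it suffices to prove $K=\Omega(1/\epsilon^2)$, with constants that may depend on $d$. Cut the run into $B=\lfloor c'/\epsilon^2\rfloor\le N$ nearly equal intervals, of weights $\lambda_j\ge1/(2B)$. In interval $j$, emit an independent Haar-random pure state with density matrix $\psi_j$. Let $U_j$ flip the sign of the first vector of the basis used at the start of this interval, and let $H_j=(\psi_j-U_j\psi_jU_j)/2$. Since $U_j$ is independent of $\psi_j$, there is a constant $\kappa>0$ with $P(\|H_j\|_F<\kappa)\le0.01$.

Call an interval good if its basis is constant and $\|H_j\|_F\ge\kappa$. If $K\le B/100$, then with probability at least $0.96$ at least half of the intervals are good. Condition on the seed, the outcomes, the unordered pairs $\{\psi_j,U_j\psi_jU_j\}$ of the good intervals, and all other states. Then $\bar\rho_N$ is a fixed matrix plus $\sum_{j\text{ good}}\pm\lambda_jH_j$, with independent uniform signs. In some real coordinate, $\Omega(B)$ of these terms have size $\Omega(1/B)$.

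If $k$ terms of a randomly signed real sum have size at least $\alpha$, the sum lies in a given interval of length $2\epsilon$ with probability at most $(1+\epsilon/\alpha)/\sqrt k$~\cite{erdos}. The conditional success probability is therefore $\mathcal O(B^{-1/2}+\epsilon\sqrt B)$. It is below $1/2$ once $c'$, and then $\epsilon$, are small enough. This contradicts accuracy, so $K>B/100$. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\subsection{A deterministic schedule}

We need a codimension bound of the kind used in Ref.~\cite{kech}, and include a proof.

\begin{lemma}\label{lem:codim}
For Hermitian $H\ne0$, the unitaries $U$ for which $U^\dagger HU$ has zero diagonal form a set of codimension at least $d-1$.
\end{lemma}

\begin{proof}
Split this set according to the partition of $\{1,\dots,d\}$ into connected components of the graph of nonzero entries of $M=U^\dagger HU$. Consider a piece with $k$ components. The diagonal entries of $M$ and the entries between components vanish on it. It suffices to show that the differential of these entries has rank at least $d-1$ at each point of the piece.

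The tangent directions are $[M,\Omega]$ with $\Omega=z\ketbra{a}{b}-\bar z\ketbra{b}{a}$. If $(a,b)$ is an edge, a suitable $z$ changes the diagonal along $e_a-e_b$ and changes no entry between components. A spanning forest thus gives $d-k$ independent directions. Next fix one edge $(a,b)$, which exists because $M\ne0$. For an index $f$ in another component, $\Omega=\ketbra{b}{f}-\ketbra{f}{b}$ gives $[M,\Omega]_{af}=M_{ab}\ne0$, and it changes only entries between these two components. This gives $k-1$ further independent directions.
\end{proof}

Let $q=8r$. Call a $q$-tuple of bases \emph{bad} if there are nonzero traceless Hermitian matrices $H_1,\dots,H_q$, supported on a common $2r$-dimensional subspace, such that $H_j$ has zero diagonal in the $j$th basis. The subspace has fewer than $4rd$ real parameters, and each normalized $H_j$ has $4r^2-2$. By Lemma~\ref{lem:codim}, the bad tuples form a semialgebraic subset of $U(d)^q$ of dimension less than
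\begin{equation}
4rd+q(4r^2-2)+q(d^2-d+1)\le qd^2 ,
\end{equation}
where we used $8r^2\le d$. They therefore have measure zero, and we can fix $K=\lceil64r/\epsilon\rceil$ bases no $q$ of which form a bad tuple.

By compactness, there is $\kappa>0$ with the following property. If $H_1,\dots,H_K$ are traceless Hermitian matrices on a common $2r$-dimensional subspace, then $\|\operatorname{diag}_jH_j\|_\infty\ge\kappa\|H_j\|_1$ with fewer than $q$ exceptions. Here $\operatorname{diag}_j$ is the diagonal in the $j$th basis.

Use these bases in $K$ nearly equal blocks, and let $\omega_j$ be the average state in block $j$. For large $N$, Azuma's inequality shows that, with probability at least $2/3$, all observed frequencies are within $\kappa\epsilon/4$ of $\operatorname{diag}_j\omega_j$. Choose any states $\omega_j'$ on a common $r$-dimensional subspace that fit the frequencies this well, and output their weighted average. Apply the property above to $H_j=\omega_j-\omega_j'$. Each block has weight at most $2/K$, so the error is at most $\epsilon/2+4q/K\le\epsilon$. This proves (a).

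\subsection{Lower bounds}

For (b), let $k=\lceil r/2\rceil$, $m=\lfloor k/10\rfloor\ge1$, and $B=\lfloor m/(10\epsilon)\rfloor$. Cut the run into $B$ nearly equal intervals. Mark each independently with probability $p=10m/B$, stopping after $m$ marks. In unmarked intervals, the source emits the maximally mixed state $\sigma$ of a fixed $k$-dimensional subspace. In a marked interval, it emits the pure state
\begin{equation}
\sum_ie^{\mathrm i\varphi_i}\sqrt{u_i^\dagger\sigma u_i}\;u_i ,
\end{equation}
where the phases are fresh and uniform, and $\{u_i\}$ is the basis used just before the interval (any basis for the first interval). The average has rank at most $k+m\le r$.

Call an interval \emph{broken} if a block starts in it. Until that happens, the outcome statistics are those of $\sigma$. Given the past, being broken is therefore independent of being marked, and the expected number of broken marked intervals is at most $pK$. Suppose that $K\le B/1000$. By Markov's inequality, $m/2$ or more marked intervals are broken with probability at most $0.02$. By a Chernoff bound, fewer than $m$ marks occur with probability at most $e^{-4m}<0.02$. So, with probability at least $0.96$, the unbroken marked intervals have total weight $\lambda\ge m/(4B)>2\epsilon$.

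Condition on the seed, the outcomes, the marks, and the phases of the broken intervals. The remaining phases are still independent and uniform. Let $\Gamma$ be the contribution of the unbroken marked intervals to $\bar\rho_N$, so that $\E\Gamma\preceq\lambda\id/k$. Let $\Gamma'$ be an independent copy, and let $\Pi$ be its support projector, which has rank at most $m$. Then
\begin{equation}
\|\Gamma-\Gamma'\|_1\ge2\left[\lambda-\tr(\Pi\Gamma)\right],\quad\E\tr(\Pi\Gamma)\le\lambda/10 .
\end{equation}
When $\lambda>2\epsilon$, the fixed output can thus be accurate for both copies with probability at most $1/5$. The overall success probability is at most $0.04+\sqrt{1/5}<2/3$, a contradiction. Hence $K>B/1000\ge cr/\epsilon$.

For (c), restrict the source to a fixed $r$-dimensional subspace, and compress the settings and the output to it. Each basis becomes a POVM with at most $d\le r^2/4$ outcomes. Now apply case (ii) of Corollary~\ref{cor:main}, with dimension and rank both equal to $r$. \qed

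\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

Let $\rho_{\mathcal E}$ be the normalized Choi state, with the output as second factor. The outcome probabilities of a setting are $\tr(E_i\rho_{\mathcal E})$, where $E_i\succeq0$ and $\sum_iE_i=d\,\omega\otimes\id$ for some state $\omega$~\cite{ziman}. Case (ii) of Appendix~\ref{app:main} uses only that $E_i\succeq0$, that $\sum_i\tr E_i$ equals the dimension, and that the probabilities sum to one. It therefore applies in dimension $d^2$, provided that the operators~\eqref{eq:source} are Choi states.

Take $JJ^\dagger=\id\otimes P$, where $P$ is a projector of rank $\lfloor d/2\rfloor$. Then $d^2/3\le r\le d^2/2$ and $\mu=d^2\lfloor d^2/4\rfloor\ge d^4/5$. The term
\begin{equation}
\theta X^\dagger=[\id\otimes(\id-P)]\,\theta X^\dagger\,[\id\otimes P]
\end{equation}
has zero partial trace over the output. The partial traces of $XX^\dagger$ and $R$ are $\id/d$ and $\beta\id/d$. Hence Eq.~\eqref{eq:source} defines a Choi state. Since the diamond norm dominates the trace norm of the difference of Choi states, the expected number of surprises is $\Omega(d^2r^2/\epsilon^2)=\Omega(d^6/\epsilon^2)$. The forecaster $\tilde\B_t=\B_{t-D}$ completes the proof. \qed

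\end{document}
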